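# The Worst-Case Gain and Loss from Risk Bearing in Spectrum Reservation Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the spectrum reservation market of Luo, Gao, and Huang, in which a database (DB) offers a menu of reservations to a white space device (WSD) that serves subscribers and bursty random users. They found that the database's profit and the network profit are both higher when the database bears the risk of over-reservation. We determine how far this conclusion extends, for risk-neutral parties, deterministic menus, fixed trading prices, and a zero outside option. If the burst distribution is public, the ranking holds for all finite-mean demand distributions, with the database's ties broken in favor of the network. Neither profit can then more than double. If the burst distribution is private, the gain is unbounded, but both rankings can also be reversed. Our main theorem gives the exact worst-case reversal over all priors and at every price vector: the factor is $1+\beta\gamma$ for the database and $1+\gamma$ for the network. Here $\beta<1$ is the ratio of the wholesale price to the random-user price, and $\gamma<1$ is the subscribers' price premium as a share of the margin on subscribers. No such bound exists if the WSD is itself unsure of its subscriber demand.

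**Index Terms:** TV white space, spectrum reservation, contract theory, multidimensional screening, worst-case bounds.

## I. Introduction

### A. Background and Motivations

A geo-location database that brokers TV spectrum must reserve it before demand is known, so someone has to pay for the part that stays idle. Luo, Gao, and Huang [1] compared two arrangements. Under *DB-bearing-risk* (Scheme I), the WSD pays the wholesale price on what it uses. Under *WSD-bearing-risk* (Scheme II), it pays that price on the whole reservation. In both, the database screens the WSD with a menu of reservations and fees.

Their main conclusion is that Scheme I is better for the database and for the network. They order the reservation levels under an increasing failure rate (IFR) assumption and compare the profits numerically. This leaves open how large the advantage can be. It also leaves open whether the advantage survives when the WSD knows more than the database about its random users.

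### B. Market Model and Problem

Spectrum costs the database $c$ per unit and has wholesale price $w$. The WSD earns $r$ per unit from subscribers and $s$ per unit from random users, where $r>s>w>c>0$. Let $R_{\rm I},R_{\rm II}$ be the database's optimal profits under the two schemes, and let $W_{\rm I},W_{\rm II}$ be the resulting network profits. We ask:

- *For given prices, how small and how large can $R_{\rm I}/R_{\rm II}$ and $W_{\rm I}/W_{\rm II}$ be?*

Our bounds depend on the prices only through two numbers in $(0,1)$:
$$\beta=\frac ws,\qquad \gamma=\frac{r-s}{r-c}.$$

### C. Results and Contributions

Table I gives the answers in the model of Section III. The number of burst distributions that the database considers possible is at most $n$, and the model of [1] is the case $n=1$. In the first three rows the WSD knows its subscriber demand.

**Table I. Infimum and supremum of the two ratios over priors**

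| Information | $\inf R_{\rm I}/R_{\rm II}$ | $\sup R_{\rm I}/R_{\rm II}$ | $\inf W_{\rm I}/W_{\rm II}$ | $\sup W_{\rm I}/W_{\rm II}$ |
|---|---|---|---|---|
| $n=1$ | $1$ | $1+\beta(1-\gamma)$ | $1$ | $2$ |
| $2\le n<\infty$ | $1/(1+\beta\gamma)$ | in $[1+\beta(n-\gamma),\,1+\beta n]$ | $1/(1+\gamma)$ | $n+1$ |
| $n$ unrestricted | $1/(1+\beta\gamma)$ | $\infty$ | $1/(1+\gamma)$ | $\infty$ |
| Subscriber demand also uncertain | $0$ | $\infty$ | $0$ | $\infty$ |

Every entry is exact except the one given as an interval. The contributions are as follows.

- *The exact advantage with a public burst distribution (Theorem 1).* We prove the ranking of [1] without IFR or densities and find its largest possible size. The proof covers contracts that serve subscribers only, which the optimization in [1] misses.
- *The exact reversal with a private burst distribution (Theorem 2).* The lower bounds hold for arbitrary, possibly infinite-dimensional, type spaces. We obtain them by converting menus between the schemes, without solving either design problem. Two types suffice to show that the constants are best possible.
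- *Where bounded comparisons end (Theorem 3 and Proposition 3).* The worst-case gain grows linearly in $n$. The worst-case loss becomes unbounded once the WSD only has a forecast of its subscriber demand.

Section II reviews related work, Section III gives the model, and Section IV gives the integrated benchmark. Sections V and VI treat public and private burst distributions. Section VII works through a numerical example, and Section VIII concludes. All proofs are in the Appendix.

## II. Related Work

The model in [1] builds on the capacity reservation contracts of Özer and Wei [2] and distinguishes two classes of end users. Cachon [3] compares allocations of inventory risk, and Perakis and Roels [4] bound the worst-case efficiency of price-only contracts. Both assume symmetric information. With private, stochastically ordered demand, Babich *et al.* [5] show that buyback menus let a supplier approach the integrated profit.

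The forces behind our comparison are known from auctions. Outcome-dependent payments raise the seller's revenue in DeMarzo, Kremer, and Skrzypacz [6], while Che and Kim [7] show that adverse selection can reverse this. Our contribution is the exact size of both effects in the reservation market.

Iyer *et al.* [8] tightly bound the profit that a service provider loses by charging only upfront. Bergemann and Wang [9] derive optimal commitment and usage charges for a one-dimensional demand forecast. In those papers the seller chooses the usage price, so having it available cannot hurt. Here, as in [1], the price is fixed. We know of no earlier tight bound on either ratio in Table I.

Several tools are borrowed. The rent calculations follow Myerson [10], and the failure of revenue equivalence at kinks is studied by Carbajal and Ely [11]. Theorem 1 uses Topkis's lattice argument [12]. Lemma 4 uses the fact that discounting a whole menu proportionally never moves a buyer to a cheaper item (see [13], where the idea is credited to Nisan). Theorem 3 adapts the standard equal-revenue construction, and Proposition 3 is a lemons market in the sense of Akerlof [14].

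## III. System Model

### A. Demand and Information

The WSD's private *type* is $\theta=(\xi,G)$. Here $\xi\ge0$ is the scheduled demand of its subscribers, and $G$ is the finite-mean distribution of the bursty demand $\varepsilon\ge0$ of its random users. The WSD does not know $\varepsilon$ when it reserves.

The database has a Borel prior on a set $\Theta$ of types, with $\mathbb E[\xi+\varepsilon]<\infty$. Write $\mu=\mathbb E\xi$ and $\bar F(x)=\Pr(\xi>x)$.

### B. Risk-Bearing Schemes

Subscribers are served first, so a reservation $k\ge0$ brings the WSD the expected revenue
$$r\min\{k,\xi\}+s\,\mathbb E_G\min\{\varepsilon,(k-\xi)^+\}.$$
An item $\langle k,p\rangle$ carries a fee $p\in\mathbb R$. The WSD also pays $w\,\mathbb E_G\min\{k,\xi+\varepsilon\}$ in Scheme I, and $wk$ in Scheme II. The database receives these payments and pays $ck$. The *network profit* is the sum of the two parties' profits.

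**Definition 1 (Feasible contract).** A contract is a measurable assignment of items to types. It is *feasible* if each type weakly prefers its own item to every other type's item (IC) and earns a nonnegative expected profit (IR).

The minimum acceptable profit in [1] only shifts all fees by a constant, and we set it to zero.

**Definition 2 (Optimal profits).** For $i\in\{\rm I,II\}$, $R_i$ is the supremum of the database's expected profit over feasible contracts in Scheme $i$. A feasible contract is *$\eta$-optimal* if it earns at least $R_i-\eta$. The value $W_i$ is the limit, as $\eta\downarrow0$, of the supremum of the expected network profit over $\eta$-optimal contracts.

Thus the database breaks ties in favor of the network, and no existence assumption is needed.

### C. A Common Form for the Two Schemes

Choose the unit of money so that $r-c=1$. Then $r-s=\gamma$ and $s-c=1-\gamma$. The network profit of type $\theta$ is
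$$\Pi_\theta(k)=\min\{k,\xi\}+B_\theta(k),\qquad B_\theta(k)=s\,\mathbb E_G\min\{\varepsilon,(k-\xi)^+\}-c(k-\xi)^+ .$$
Set $\beta_{\rm I}=\beta$, $\beta_{\rm II}=0$, and
$$\ell_i=1+\frac{\beta_i\gamma}{1-\beta_i},\qquad v_i(k,\theta)=\ell_i\min\{k,\xi\}+B_\theta(k).$$
We abbreviate $\ell=\ell_{\rm I}>1$ and note that $\ell_{\rm II}=1$.

We describe an item by $(k,m)$, where the *markup* $m$ is defined by $p=(1-\beta)(ck+m)$ in Scheme I and by $p+wk=ck+m$ in Scheme II. Since $s\,\mathbb E_G\min\{k,\xi+\varepsilon\}-ck=(1-\gamma)\min\{k,\xi\}+B_\theta(k)$, substitution gives
$$\text{WSD's profit}=(1-\beta_i)\,[v_i(k,\theta)-m],\tag{1}$$
$$\text{database's profit}=(1-\beta_i)\,m+\beta_i\,[\Pi_\theta(k)-\gamma\min\{k,\xi\}].\tag{2}$$
The function $v_i(\cdot,\theta)$ is concave, with slope $\ell_i$ below $\xi$ and slope at most $1-\gamma$ above $\xi$. Hence, for $a\ge0$,
$$v_i(k+a,\theta)\le v_i(k,\theta)+\ell_i a,\quad\text{with equality if }k+a\le\xi.\tag{3}$$

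## IV. Integrated Benchmark

Let $z_G=\min\{z\ge0:G(z)\ge1-c/s\}$. As in the newsvendor problem, $\Pi_\theta$ is nondecreasing up to the *efficient reservation* $\xi+z_G$ and is maximal there. The maximum has the form $\xi+B_G^\circ$, where $B^\circ_G\ge0$ depends only on $G$. The integrated profit is $\Pi^\circ=\mu+\mathbb E B_G^\circ$.

**Lemma 1.** *In each scheme, $\mu\le R_i\le W_i\le\Pi^\circ$. If at most $n$ burst distributions occur, then $\mathbb EB_G^\circ\le nR_{\rm II}$, and hence $\Pi^\circ\le(n+1)R_{\rm II}$.*

The bound $R_i\ge\mu$ comes from the *subscriber-only contract* $k=\xi$, $p=(r-w)\xi$, which leaves the WSD no profit.

## V. Comparison of the Schemes – Public Burst Distribution

In this section all types share one $G$, and we identify a type with $\xi$.

### A. Feasibility and Optimality

Define the marginal information rent
$$\rho_i(z)=\mathbf 1\{z>0\}\,\big[\gamma+(1-\beta_i)\,s\Pr(\varepsilon<z)\big].$$
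Let $\mathcal K$ be the set of nondecreasing functions $k$ on $[0,\infty)$ with $x\le k(x)\le x+z_G$. For $k\in\mathcal K$, put
$$N(k)=\mathbb E\,\Pi_\xi(k(\xi)),\qquad J_i(k)=N(k)-\int_0^\infty\bar F(x)\,\rho_i(k(x)-x)\,dx .$$

**Proposition 1.** *Suppose that $G$ is public, and fix a scheme $i$.*

*(a) Every $k\in\mathcal K$ is the reservation rule of a feasible contract with database profit $J_i(k)$.*

*(b) For every feasible contract there is a $k\in\mathcal K$ such that the contract's database profit is at most $J_i(k)$ and its network profit is at most $N(k)$.*

**Remark.** The function $\rho_i$ jumps at zero. The rent formulas in [1, Propositions 4 and 7] omit this jump, so the contracts in [1, Theorems 1 and 2] are not always optimal. For exponential $\xi$, those contracts leave each type at least $(r-s)\xi$ and thus earn at most $(s-c)\mu+B_G^\circ$. The subscriber-only contract earns $(r-c)\mu$, which is more once $\mu>B_G^\circ/(r-s)$. The ranking of the true optima therefore needs a proof even under IFR.

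### B. Comparison

**Theorem 1.** *If $G$ is public, then*
$$R_{\rm II}\le R_{\rm I}\le\big(1+\beta(1-\gamma)\big)R_{\rm II},\qquad W_{\rm II}\le W_{\rm I}\le2W_{\rm II}.$$
*At every price vector, all four bounds are best possible, even for exponential $\xi$.*

In [1] the advantage is attributed to risk aversion. Both parties here are risk neutral. The advantage arises because the usage charge lowers the marginal rent by $w\Pr(\varepsilon<z)$.

## VI. Comparison of the Schemes – Private Burst Distribution

Now $G$ may vary across types and may depend on $\xi$ in any way. Types need not be ordered, so Proposition 1 is unavailable.

### A. Feasibility

Call a contract *covering* if $k(\theta)\ge\xi$ for every type.

**Lemma 2 (Top-up).** *In a feasible contract for Scheme $i$, replace each type's item $(k,m)$ by $(k+a,\,m+\ell_ia)$, where $a=(\xi-k)^+$. The result is feasible and covering. The database profit and the network profit both rise by $\mathbb Ea$.*

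So $R_i$ and $W_i$ do not change if only covering contracts are allowed.

**Lemma 3 (From Scheme II to Scheme I).** *If a covering contract $(k,m)$ is feasible in Scheme II, the same reservations and markups are feasible in Scheme I.*

**Lemma 4 (From Scheme I to Scheme II).** *If a covering contract $(k,m)$ is feasible in Scheme I, then $\mathbb Em\le\ell R_{\rm II}$.*

### B. The Largest Loss

**Theorem 2.** *For every prior on types $(\xi,G)$,*
$$R_{\rm I}\ge\frac{R_{\rm II}}{1+\beta\gamma},\qquad W_{\rm I}\ge\frac{W_{\rm II}}{1+\gamma}.$$
*At every price vector, a prior with two types attains the first bound, and priors with two types approach the second.*

To see why a loss occurs, consider two WSDs that earn the same revenue from a reservation, one from subscribers and one from random users. Scheme II can charge both their full revenue. In Scheme I the first WSD uses fewer units and so pays a smaller usage charge. The database must either leave it that difference or stop serving the second WSD.

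Both factors tend to $1$ as $r\downarrow s$, so the reversal is due to the two user classes. The network factor does not depend on $w$.

When $w$ is close to $s$, both worst cases can be approached with one private bit that is independent of $\xi$.

**Proposition 2.** *Fix $r,s,c$, a number $\kappa<1+\gamma$, and a positive random variable $\varepsilon_0$ with finite mean, such as a chi-square variable. There is a prior with the following properties.*

- *The demand $\xi$ is exponential.*
- *The distribution $G$ is independent of $\xi$. It is either the point mass at $0$ or the law of a fixed multiple of $\varepsilon_0$.*
- *For all $w$ close enough to $s$, both $R_{\rm II}>\kappa R_{\rm I}$ and $W_{\rm II}>\kappa W_{\rm I}$.*

### C. The Largest Gain

**Theorem 3.** *If at most $n$ burst distributions occur, then*
$$W_{\rm I}\le(n+1)W_{\rm II},\qquad R_{\rm I}\le(1+\beta n)R_{\rm II}.$$
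*At every price vector, there is a sequence of such priors, each with $n+1$ types, along which $W_{\rm I}/W_{\rm II}\to n+1$ and $\liminf R_{\rm I}/R_{\rm II}\ge1+\beta(n-\gamma)$.*

### D. Uncertain Scheduled Demand

Theorem 2 needs the WSD to know $\xi$ when it reserves. Suppose instead that a type is a joint distribution of $(\xi,\varepsilon)$, and that the expectations in Section III-B are taken over both variables.

**Proposition 3.** *In this larger model, at every price vector, $R_{\rm I}/R_{\rm II}$ and $W_{\rm I}/W_{\rm II}$ can be made arbitrarily small simultaneously.*

## VII. Numerical Example

Take the prices used in [1]: $r=1$, $s=0.8$, $w=0.5$, $c=0.2$. Then $\beta=5/8$ and $\gamma=1/4$. With a public burst distribution, Scheme I raises the database's profit by at most $15/32\approx47\%$. With a private one, it can lower the database's profit by up to $5/37\approx13.5\%$ and the network profit by up to $20\%$.

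The following is a rescaled instance from the proof of Theorem 2, in the original money units.

- Type A has probability $1/8$, no subscribers, and a sure burst of 4 units.
- Type B has probability $7/8$, scheduled demand 3, and a burst of 4 units with probability $1/4$ (none otherwise).

A reservation of 4 units brings either type an expected revenue of $3.2$. In Scheme II the database collects all of it, so $R_{\rm II}=W_{\rm II}=2.4$.

In Scheme I the same reservation is worth $1.2$ to A and $1.575$ to B after usage charges. Serving both earns $2.4-\frac78(0.375)\approx2.07$, while serving only B's subscribers earns $2.1$. The latter is optimal, so $R_{\rm I}=W_{\rm I}=2.1$. Both profits fall by $12.5\%$.

## VIII. Conclusion

When the burst distribution is public, bearing the risk weakly helps the database and the network, by at most a factor of two. When it is private, bearing the risk can hurt both. The exact worst-case factors are then $1+\beta\gamma$ and $1+\gamma$, provided that the WSD knows its subscriber demand.

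One constant is not settled. For finite $n\ge2$, our bounds on the largest database gain differ by $\beta\gamma$. We also have not treated randomized reservations or contracts that link several periods.

## Appendix

### A. Proof for Lemma 1

Give each type the item $(\xi,\ell_i\xi)$. By (3), its own item yields zero and no other item yields more. The contract is feasible, and the database keeps the whole network profit $\mu$. IR gives $R_i\le W_i$, and $W_i\le\Pi^\circ$ is immediate.

Now fix one burst distribution $G'$. In Scheme II, offer every reservation at markup $B^\circ_{G'}$, together with the null item $(0,0)$. Types with $\xi+B^\circ_G\ge B^\circ_{G'}$ take their efficient reservation, and the others take the null item. Thus $R_{\rm II}\ge\Pr(G=G')B^\circ_{G'}$. Summing over $G'$ finishes the proof. ∎

### B. Proof for Proposition 1

Let $V(k,x)=(1-\beta_i)v_i(k,x)$. This function is Lipschitz in $x$ and constant for $x\ge k$. For almost every $x<k$, its derivative is
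$$(1-\beta_i)\big[\ell_i+c-s\Pr(\varepsilon\ge k-x)\big]=\rho_i(k-x).$$
Therefore
$$V(k,x)-V(k,y)=\int_y^x\rho_i(k-u)\,du.\tag{4}$$
The function $\rho_i$ is nondecreasing and left-continuous, with values in $[0,r]$.

*(a)* Choose the fees so that type $x$ earns $U(x)=\int_0^x\rho_i(k(u)-u)\,du\ge0$. By (4), type $x$ earns $U(y)+\int_y^x\rho_i(k(y)-u)\,du$ from the item of type $y$. Since $k$ and $\rho_i$ are nondecreasing, this is at most $U(x)$, whether $y<x$ or $y>x$. By Fubini's theorem, $\mathbb EU(\xi)=\int_0^\infty\bar F(x)\rho_i(k(x)-x)\,dx$. So the database earns $J_i(k)$.

*(b)* Let $k_0$ be the contract's reservation rule. For every $x\ge0$, let $U(x)$ be the supremum of type $x$'s profit over the contract's items and the null item. On $\Theta$, $U$ equals the profit from the type's own item. By (4), $U$ is finite, nonnegative, nondecreasing, and Lipschitz on $[0,\infty)$.

Fix $y\in\Theta$ and $x\ge y$. Type $y$ weakly prefers its own item to any item with a smaller reservation. By (4), so does type $x$. Hence $U(x)$ is a supremum over items with reservation at least $k_0(y)$, and
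$$U(x+\delta)-U(x)\ge\int_x^{x+\delta}\rho_i(k_0(y)-u)\,du\qquad(\delta>0).$$
Left-continuity gives $U'(x)\ge\rho_i(k_0(y)-x)$ wherever $U'(x)$ exists. Define
$$\bar k(x)=\sup\big(\{x\}\cup\{k_0(y):y\in\Theta,\ y\le x\}\big),\qquad k(x)=\min\{\bar k(x),\,x+z_G\}.$$
Then $k\in\mathcal K$. Taking the supremum over $y$ and using left-continuity again gives $U'(x)\ge\rho_i(k(x)-x)$ almost everywhere. So the WSD's expected profit is at least the integral in $J_i(k)$.

Finally, $k(\xi)$ maximizes $\Pi_\xi$ among reservations not exceeding $\bar k(\xi)$, and $k_0(\xi)$ is such a reservation. The contract's network profit is therefore at most $N(k)$. Subtracting the WSD's profit gives the bound $J_i(k)$. ∎

### C. Proof for Theorem 1

*Database profit.* By Proposition 1, $R_i=\sup_{\mathcal K}J_i$. For $k\in\mathcal K$,
$$\Delta(k):=J_{\rm I}(k)-J_{\rm II}(k)=w\int_0^\infty\bar F(x)\Pr\big(\varepsilon<k(x)-x\big)\,dx .$$
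Since $\Pr(\varepsilon<z_G)\le1-c/s$, we have $0\le\Delta(k)\le\beta(1-\gamma)\mu$. Together with $\mu\le R_{\rm II}$, this proves both bounds on $R_{\rm I}$.

*Network profit.* Lemma 1 gives $W_{\rm I}\le\Pi^\circ\le2R_{\rm II}\le2W_{\rm II}$.

For the other direction, fix $\eta>0$. By Proposition 1 there are $k_1,k_2\in\mathcal K$ with
$$J_{\rm I}(k_1)\ge R_{\rm I}-\eta,\qquad J_{\rm II}(k_2)\ge R_{\rm II}-\eta,\qquad N(k_2)\ge W_{\rm II}-\eta.$$
Their pointwise maximum $k^\vee$ and minimum $k^\wedge$ lie in $\mathcal K$. The integrands in $J_{\rm I}$ depend on $k$ pointwise, and $\Delta$ is nondecreasing in $k$. Hence
$$J_{\rm I}(k^\vee)-J_{\rm I}(k_1)=J_{\rm I}(k_2)-J_{\rm I}(k^\wedge)\ge J_{\rm II}(k_2)-J_{\rm II}(k^\wedge)\ge-\eta .$$
So $k^\vee$ gives a $2\eta$-optimal contract in Scheme I, and $N(k^\vee)\ge N(k_2)\ge W_{\rm II}-\eta$. Let $\eta\downarrow0$.

*Tightness.* If $\varepsilon=0$, all four profits equal $\mu$, so the lower bounds are attained.

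For the upper bounds, let $\xi$ be exponential with mean 1. Let $\varepsilon=L$ with probability $q\in(c/s,1)$, and $\varepsilon=0$ otherwise, so that $z_G=L$. Writing $z=k(x)-x$, we have
$$J_i(k)=1+\int_0^\infty e^{-x}\,\mathbf 1\{z>0\}\big[(sq-c)z-\gamma-(1-\beta_i)s(1-q)\big]\,dx .$$
Take $0<\delta<w(1-q)$ and choose $L$ with $(sq-c)L=\gamma+s(1-q)-\delta$.

In Scheme II the bracket is at most $-\delta$. Thus $R_{\rm II}=1$, and an $\eta$-optimal rule has $\Pr(z>0)\le\eta/\delta$. By Proposition 1(b), $W_{\rm II}=1$.

In Scheme I the rule $z\equiv L$ is optimal and efficient. So $R_{\rm I}=1+w(1-q)-\delta$ and $W_{\rm I}=1+\gamma+s(1-q)-\delta$. As $\delta\downarrow0$ and $q\downarrow c/s$, these tend to $1+\beta(1-\gamma)$ and $2$. ∎

### D. Proof for Lemma 2

By (3), no type earns more from a new item than from the item it replaces, and the item's owner earns exactly the same. IC and IR are therefore preserved. The owner's network profit rises by $a$, and the whole increase goes to the database. ∎

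### E. Proof for Lemma 3

We have $v_{\rm I}(k,\theta)-v_{\rm II}(k,\theta)=(\ell-1)\min\{k,\xi\}$. This difference is nonnegative. Because the contract is covering, it is largest at the type's own item. By (1), IR and IC carry over. ∎

### F. Proof for Lemma 4

Let $\mathcal M\subset[0,\infty)^2$ be the closure of the set of points $(k+a,m+\ell a)$, where $a\ge0$ and $(k,m)$ is either $(0,0)$ or a contract item with $m\ge0$. The set $\mathcal M$ is stable under adding $(a,\ell a)$ for $a\ge0$. By IC, IR, (3), and continuity,
$$v_{\rm I}(k',\theta)-m'\le v_{\rm I}(k(\theta),\theta)-m(\theta)\quad\text{for all }\theta\text{ and all }(k',m')\in\mathcal M.\tag{5}$$

In Scheme II, offer the menu $\{(k',m'/\ell):(k',m')\in\mathcal M\}$. Type $\theta$ maximizes $v_{\rm II}(k',\theta)-m'/\ell$ over $\mathcal M$. This objective is continuous, is zero at $(0,0)$, and is at most $r(\xi+\mathbb E_G\varepsilon)-ck'-m'/\ell$. So the search can be restricted to a compact set. A maximizer exists, and by the measurable maximum theorem it can be chosen measurably in $\theta$.

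If $k'<\xi$, add $(a,\ell a)$ with $a=\xi-k'$. This leaves the objective unchanged, so we may assume $k'\ge\xi$. These choices form a feasible Scheme II contract with database profit $\mathbb Em'/\ell$.

It remains to show that $m'\ge m$ for every type, where $(k,m)$ is the type's original item. This is clear if $m<0$. Otherwise $(k,m)\in\mathcal M$. Both $k$ and $k'$ are at least $\xi$, so optimality of $(k',m')$ and (5) give
$$\frac{m'-m}{\ell}\le B_\theta(k')-B_\theta(k)\le m'-m .$$
As $\ell>1$, this forces $m'\ge m$. ∎

### G. Proof for Theorem 2

*The bounds.* Take any covering $\eta$-optimal contracts in the two schemes. Denote their database and network profits by $(R_1,W_1)$ in Scheme I and $(R_2,W_2)$ in Scheme II. Let $\bar m$ be the expected markup of the Scheme I contract. By (2),
$$R_1=(1-\beta)\bar m+\beta(W_1-\gamma\mu).\tag{6}$$
The Scheme II contract has expected markup $R_2$. Moving it to Scheme I by Lemma 3 gives
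$$R_{\rm I}\ge(1-\beta)R_2+\beta(W_2-\gamma\mu).\tag{7}$$
Since $W_2\ge R_2$ and $\mu\le R_{\rm I}$, (7) yields $(1+\beta\gamma)R_{\rm I}\ge R_2\ge R_{\rm II}-\eta$. Letting $\eta\downarrow0$ proves the first bound.

Lemma 4 gives $R_2\ge\bar m/\ell-\eta$. Combine this with (6), (7), $R_{\rm I}\le R_1+\eta$, and $(1-\beta)(\ell-1)=\beta\gamma$ to obtain
$$\beta(W_2-W_1)\le(1-\beta)(\bar m-R_2)+\eta\le\beta\gamma\,\frac{\bar m}{\ell}+2\eta .$$
IR gives $\bar m\le W_1+(\ell-1)\mu$. Also $\mu\le R_{\rm I}\le W_1+\eta$, so $\bar m/\ell\le W_1+\eta$. Therefore
$$W_2\le(1+\gamma)W_1+(\gamma+2/\beta)\eta .$$
Letting $\eta\downarrow0$ proves the second bound. The two contracts were arbitrary, so this bound does not depend on how ties are broken.

*A family of burst distributions.* Fix $L>0$. For $0\le b\le(s-c)L$, let $G_b$ put mass $(c+b/L)/s$ on $L$ and the rest on $0$. Write $t(k)=\min\{k/L,1\}$ and $h(k)=c(k-L)^+$. Direct calculation gives
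$$v_i\big(k,(0,G_b)\big)=b\,t(k)-h(k),\qquad B^\circ_{G_b}=b.\tag{8}$$
For $0<X\le L$ we have $\min\{k,X\}\ge X\,t(k)$ and $h((k-X)^+)\le h(k)$. Hence
$$v_i\big(k,(X,G_b)\big)\ge\ell_iX\,t(k)-h(k).\tag{9}$$

*Tightness.* Take $X\ge1$, $L=X/(s-c)$, and $\phi\in(0,1)$ with $\mu=\phi X<1$. Type A is $(0,G_1)$ and has probability $1-\phi$. Type B is $(X,G_0)$ and has probability $\phi$.

Consider a feasible contract, and let $t=t(k_{\rm A})$. The network profit is at most $\mu+(1-\phi)t$. By (8), (9), and IR for A, type B earns at least $(1-\beta_i)(\ell_iX-1)t$ from A's item. So the database earns at most $\mu+\sigma_it$, where
$$\sigma_i=1-\beta_i\phi-(1-\beta_i+\beta_i\gamma)\mu .$$

In Scheme II, $\sigma_{\rm II}=1-\mu>0$, so the database earns at most 1. The single item $(L,1)$ is feasible, is efficient for both types, and earns 1. Thus $R_{\rm II}=1$ and $W_{\rm II}=\mu+1-\phi$.

In Scheme I, Lemma 1 shows that $R_{\rm I}=\mu$ if $\sigma_{\rm I}\le0$. If $\sigma_{\rm I}<0$, then $\eta$-optimality forces $t\le\eta/|\sigma_{\rm I}|$, so $W_{\rm I}=\mu$ as well.

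For the first bound, take $X=1$ and $\phi=1/(1+\beta\gamma)$. Then $\sigma_{\rm I}=0$, and $R_{\rm I}/R_{\rm II}=1/(1+\beta\gamma)$.

For the second bound, fix $\phi\in(1-\gamma,1)$ and let $X\uparrow1/\phi$. Then $\mu\to1$ and $\sigma_{\rm I}\to\beta(1-\gamma-\phi)<0$, so $W_{\rm II}/W_{\rm I}\to2-\phi$. Now let $\phi\downarrow1-\gamma$. ∎

### H. Proof for Proposition 2

Let $\xi$ be exponential with mean 1, and fix $\delta\in(0,\gamma)$. Independently of $\xi$, the WSD is *busy* with probability $\delta$, in which case $\varepsilon=\lambda\varepsilon_0$. Otherwise it is *quiet* and $\varepsilon=0$. The maximal burst profit $B^\circ$ of a busy WSD is positive and proportional to $\lambda$. Choose $\lambda$ so that $\delta B^\circ=\gamma-\delta$. This prior does not depend on $w$.

*Scheme II.* Give each type its efficient reservation. Use markup $B^\circ$ for busy types and $\min\{\xi,B^\circ\}$ for quiet types. Each type earns $(\max_k\Pi_\theta(k)-B^\circ)^+$. Every item has $m=k$ or $m=B^\circ$, so no item yields more. Hence
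$$W_{\rm II}\ge R_{\rm II}\ge\gamma-\delta+(1-\delta)(1-e^{-B^\circ}).$$
The right side tends to $1+\gamma$ as $\delta\downarrow0$. Fix $\delta$ so that it exceeds $\kappa$.

*Scheme I.* In a feasible contract, let $k(x)$ and $U(x)$ be the reservation and profit of the busy type with scheduled demand $x$. Put $A=\int_0^\infty e^{-x}\mathbf 1\{k(x)>x\}\,dx$. By IC and (4), $U$ is Lipschitz and $U'(x)\ge\gamma\mathbf 1\{k(x)>x\}$ almost everywhere. Thus $\mathbb EU(\xi)\ge\gamma A$.

The quiet type with demand $x$ can take the same item and earn at least $U(x)-\zeta$, where $\zeta=(s-w)\lambda\mathbb E\varepsilon_0$. So the WSD's expected profit is at least $\gamma A-\zeta$. The network profit is at most $1+(\gamma-\delta)A$, and the database therefore earns at most $1-\delta A+\zeta$.

Since $R_{\rm I}\ge1$, every $\eta$-optimal contract has $A\le(\zeta+\eta)/\delta$. It follows that $1\le R_{\rm I}\le W_{\rm I}\le1+\zeta/\delta$. Finally, $\zeta\to0$ as $w\uparrow s$. ∎

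### I. Proof for Theorem 3

*The bounds.* Lemma 1 gives $W_{\rm I}\le\Pi^\circ\le(n+1)W_{\rm II}$. By (6) and Lemmas 1 and 4, a feasible covering contract in Scheme I earns at most
$$(1-\beta)\ell R_{\rm II}+\beta(1-\gamma)\mu+\beta\,\mathbb EB_G^\circ\le\big[(1-\beta+\beta\gamma)+\beta(1-\gamma)+\beta n\big]R_{\rm II}=(1+\beta n)R_{\rm II}.$$

*The construction.* Let $H$ be large, $Q=H+1$, and $L=Q^n/(s-c)$. We use the distributions $G_b$ of Appendix G. For $0\le j<n$, type $j$ is $(0,G_{Q^j})$. Type $n$ is $(Q^n,G_1)$, so exactly $n$ burst distributions occur. Set $\Pr(\text{type}\ge j)=H^{-j}$ for $0\le j\le n$. As $H\to\infty$, we have $\mu=(Q/H)^n\to1$ and $\Pi^\circ\to n+1$.

In a feasible contract, write $t_j=t(k_j)$ and $u_j=v_i(k_j,j)-m_j\ge0$. By IC, (8), and (9),
$$u_{j+1}-u_j\ge HQ^jt_j+\mathbf 1\{j=n-1\}(\ell_i-1)Q^nt_j\qquad(0\le j<n).$$
Multiplying by $H^{-j-1}$ and summing gives
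$$\mathbb Eu\ge\sum_{j<n}(Q/H)^jt_j+(\ell_i-1)\mu\,t_{n-1}.$$
Moreover, $v_i(k_j,j)\le Q^jt_j$ for $j<n$, and $v_i(k_n,n)\le\ell_iQ^n+1$. Thus
$$\mathbb Ev_i\le\Big(1-\frac1H\Big)\sum_{j<n}(Q/H)^jt_j+\ell_i\mu+H^{-n}.$$
Subtracting and using $Q>H$, we obtain
$$\mathbb Em\le\mu+H^{-n}+(\ell_i-1)\mu(1-t_{n-1})-\frac1H\sum_{j<n}t_j .\tag{10}$$

*Scheme II.* The database earns $\mathbb Em$, and $\ell_{\rm II}=1$. Selling only type $n$'s efficient reservation, at markup $Q^n+1$, attains the bound $\mu+H^{-n}$. By (10), $\eta$-optimality forces $\sum_{j<n}t_j\le H\eta$. Hence $W_{\rm II}=R_{\rm II}=\mu+H^{-n}\to1$.

*Scheme I.* Giving every type its efficient reservation at markup 1 is feasible. Therefore
$$R_{\rm I}\ge(1-\beta)+\beta(\Pi^\circ-\gamma\mu)\longrightarrow1+\beta(n-\gamma).$$
Take a covering $\eta$-optimal contract with network profit $W$. The last display, (6), and (10) give
$$\beta(\Pi^\circ-W)\le(1-\beta)(\mathbb Em-1)+\eta\le\beta\gamma(1-t_{n-1})+\eta+o(1).$$
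Here $o(1)$ refers to $H\to\infty$ and is uniform over contracts. Type $n-1$ alone contributes at least $(1-1/H)(1-t_{n-1})$ to $\Pi^\circ-W$, so $1-t_{n-1}\le\Pi^\circ-W+1/H$. It follows that
$$(1-\gamma)(\Pi^\circ-W)\le\eta/\beta+o(1).$$
Letting $\eta\downarrow0$ and then $H\to\infty$ gives $W_{\rm I}\to n+1$. ∎

### J. Proof for Proposition 3

Fix $\delta\in(0,s-c]$. Let $x$ be uniform on $[0,\bar x]$ with $\bar x=c/r$, and put $y=(c+\delta-rx)/s$. Type $x$ has $(\xi,\varepsilon)=(1,0)$ with probability $x$, $(0,1)$ with probability $y$, and $(0,0)$ otherwise. These are valid probabilities because $y>0$ and $x+y\le(c+\delta)/s\le1$.

Every type has expected revenue $(c+\delta)\min\{k,1\}$, so its network profit is at most $\delta\min\{k,1\}$. In Scheme II, selling $k=1$ for a total payment of $c+\delta$ gives $R_{\rm II}=W_{\rm II}=\delta$.

In Scheme I, type $x$ earns
$$\big[(1-\beta)(c+\delta)+\beta\gamma x\big]\min\{k,1\}-p$$
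from the item $\langle k,p\rangle$. For a feasible contract, let $\tau(x)=\min\{k(x),1\}$ and $A=\mathbb E\tau(x)$. By IC, the WSD's profit $U$ is Lipschitz with $U'=\beta\gamma\tau$ almost everywhere. Hence
$$\mathbb EU\ge\beta\gamma\,\mathbb E\big[(\bar x-x)\tau(x)\big]\ge\tfrac12\beta\gamma\bar xA^2 .$$
The second inequality holds because, for given $A$, the expectation is smallest when $\tau$ is the indicator of the top fraction $A$ of types.

The network profit is at most $\delta A$, so the database earns at most $\delta A-\frac12\beta\gamma\bar xA^2$. The null contract shows that $R_{\rm I}\ge0$, so this expression is at least $-\eta$ for an $\eta$-optimal contract. Letting $\eta\downarrow0$ gives
$$R_{\rm I}\le W_{\rm I}\le\frac{2\delta^2}{\beta\gamma\bar x}.$$
Both ratios are at most $2\delta/(\beta\gamma\bar x)$, which tends to zero with $\delta$. ∎
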